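# Permanent Confirmation Bias in High-Dimensional $K$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** One iteration of $K$-means produces estimates that resemble its initial templates, even when the data are pure noise. We ask whether further iterations remove this bias. We study the standard algorithm, which reuses the same $M$ observations in dimension $d$, in the limit where $M$ and $d$ grow proportionally. We prove two results that are uniform in the number of iterations.

For two templates, the estimates retain the part of the hypothesis that is absent from the data, with a coefficient that tends to a strictly positive limit as the iterations continue. This holds for every ratio $M/d$ and every true isotropic Gaussian mixture, however well separated. For $L$ orthonormal templates and $M\sim\kappa Ld$ pure-noise observations, every iterate stays near $\sqrt{2\log L}$ times its template, within a distance that depends only on $\kappa$. Its correlation with the template is therefore $1-\Theta(1/\log L)$ at all iterations. Both results apply to the output under any fixed stopping tolerance, with constants independent of the tolerance.

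## 1 Introduction

An iterative method is often started from a hypothesis in the hope that the data will correct it. If a feature of the hypothesis survives many rounds of refinement, it is tempting to treat its survival as evidence. This paper shows that for $K$-means in high dimension the inference is unsound: features with no support in the data survive indefinitely.

**Confirmation bias in Gaussian mixtures.** Motivated by the "Einstein from noise" effect in cryo-electron microscopy [16], Balanov, Bendory and Huleihel [1] analyzed one step of $K$-means and of expectation-maximization (EM) on pure noise. They proved that, with infinitely many observations, each estimate is positively correlated with its template. Their simulations showed a bias that outlasts many iterations and strengthens with the number $L$ of templates. They left open what the estimates tend to as the iterations continue, how the answer depends on $M$ and $L$, and what happens when a signal is present.

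**Earlier work on many iterations.** The general bound in [1, Proposition 4.1] gives correlation $1-T^2\epsilon$ after $T$ iterations, so it eventually becomes empty. Propositions 4.2–4.3 of [1], and the results for spherical $K$-means in [2], concern infinitely many observations. The finite-sample drift bound for EM in multi-reference alignment [3] grows like $T^2/M$.

The infinite-sample picture does not decide the question. On pure noise the population objective is rotation invariant, so it does not stop sampling errors from gradually rotating the estimates away. For a balanced two-component mixture, the population iteration aligns with the true means [8], which suggests that false features are erased. Finite-sample guarantees such as [18] hold up to a statistical error, and do not say whether that error contains the template.

At the opposite extreme, Lederman et al. [17], following [20], proved that nearly every partition into two clusters is a fixed point when the noise is high and $d\gtrsim M^3$. The cause is that each observation attracts its own centroid, an effect also noted in [19]. We work with $M$ proportional to $d$, where a positive fraction of the labels does change and the whole trajectory must be controlled.

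**Mean-field dynamics.** Any fixed number of iterations of a first-order method on Gaussian data can be described by a state evolution [4, 5, 6, 7, 9]. Such a recursion depends on its entire past, and extracting its long-time behavior is a separate problem. In spin glasses and neural networks, lasting overlap with the initial state is called remanence. It has been studied by short-time calculations, simulation and numerical solution of the mean-field equations [10, 12, 13]. That frozen variables can cause lasting memory was argued heuristically, in another model, in [15]. We know of no earlier proof of remanence for $K$-means in the proportional regime.

**Main results.** Theorem 3.1 identifies the high-dimensional limit of $K$-means and shows that its labels eventually stop changing. Theorem 3.2 proves that two-means never erases a false feature, at any sample ratio and any signal-to-noise ratio (SNR). Theorem 3.3 proves that, with many templates and pure noise, the templates are preserved almost perfectly at all iterations.

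In these theorems the dimension tends to infinity before the number of iterations does. This covers the usual stopping rule with any fixed tolerance (Corollary 3.4). Running to an exact fixed point at finite $d$ is covered only when $d/M$ is a large constant (Proposition 3.5). Section 4 discusses what remains open, and all proofs are in the appendices.

## 2 Problem formulation

### 2.1 Observations and templates

Fix $k\ge1$ and identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^d$. Let $\nu$ be a finitely supported probability measure on $\mathbb R^k$. The observations are
$$y_i=s_i+n_i,\qquad s_i\sim\nu,\quad n_i\sim\mathcal N(0,I_d),\qquad i=1,\dots,M,$$
with all variables independent. Pure noise is the case $\nu=\delta_0$. The templates are distinct vectors $x_0,\dots,x_{L-1}\in\mathbb R^k$, with $L\ge2$. By rotation invariance, placing the means and templates in $\mathbb R^k$ loses no generality. We keep $k$, $L$, $\nu$ and the templates fixed, and let
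$$M,d\to\infty,\qquad d/M\to\gamma\in(0,\infty).$$
The symbol $\operatorname{plim}$ denotes the limit in probability in this regime.

Let $P$ be the projection onto $\mathbb R^k$. Let $P_\perp$ be the projection onto the part of $\mathbb R^k$ orthogonal to all the true means. The vectors $P_\perp y_i$ are pure noise, so we call $P_\perp x_\ell$ the *false part* of template $\ell$.

### 2.2 The assignment algorithm

Starting from $\hat x_\ell^{(0)}=x_\ell$, the $K$-means algorithm computes
$$\hat{\mathsf R}_i^{(t)}=\arg\min_\ell\|y_i-\hat x_\ell^{(t)}\|,\qquad \mathcal A_\ell^{(t)}=\{i:\hat{\mathsf R}_i^{(t)}=\ell\},\qquad \hat x_\ell^{(t+1)}=\frac1{|\mathcal A_\ell^{(t)}|}\sum_{i\in\mathcal A_\ell^{(t)}}y_i .$$
Ties are broken arbitrarily, and an empty cluster keeps its centroid. As in [1], the confirmation bias on pure noise is measured by $\langle\hat x_\ell^{(t)},x_\ell\rangle$.

### 2.3 The limiting recursion

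Let $s\sim\nu$, and let $Z=(Z_1,Z_2,\dots)$ be an independent sequence of i.i.d. standard normal variables. We build a random sequence
$$\mathsf y=s+Z+\sqrt\gamma\,\psi \tag{2.1}$$
one block of coordinates at a time. Finite vectors are padded with zeros and regarded as elements of $\ell^2$.

Set $J_0=k$, $\psi_1=\dots=\psi_k=0$, $c_\ell^0=x_\ell$ and $W_{-1}=\{0\}$. At stage $t\ge0$, the first $J_t$ coordinates of $\mathsf y$ and the deterministic centroids $c_\ell^t\in\mathbb R^{J_t}$ are known. Then:

1. Define the label $\lambda_t=\arg\max_\ell\,\{2\langle\mathsf y,c_\ell^t\rangle-\|c_\ell^t\|^2\}$.
2. Let $W_t\subset L^2$ be the span of the indicators $\mathbf 1\{\lambda_r=\ell\}$, over all $r\le t$ and all $\ell$. Choose an orthonormal basis $\psi_{J_t+1},\dots,\psi_{J_{t+1}}$ of $W_t\ominus W_{t-1}$.
3. Set $c_\ell^{t+1}=\mathbb E[(\mathsf y_1,\dots,\mathsf y_{J_{t+1}})\mid\lambda_t=\ell]$.

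Any $\psi_j$ that is never assigned is zero. Lemma A.1 shows that the recursion is well defined. It is population $K$-means for the non-Gaussian observation $\mathsf y$. The term $\sqrt\gamma\,\psi$ records the observation's own contribution to past centroids.

## 3 Main results

### 3.1 Fundamental properties

**Theorem 3.1 (Limit and freezing).** *Let $L$, $\nu$, $\gamma$ and the templates be arbitrary.*

1. *For each fixed $T$ there is a random linear isometry $O:\mathbb R^{J_{T+1}}\to\mathbb R^d$, equal to the identity on $\mathbb R^k$, such that*
$$\operatorname{plim}\ \max_{t\le T+1}\max_\ell\|\hat x_\ell^{(t)}-Oc_\ell^t\|=0 .$$
*The empirical distribution of $(\hat{\mathsf R}_i^{(0)},\dots,\hat{\mathsf R}_i^{(T)})$ converges in probability to the law of $(\lambda_0,\dots,\lambda_T)$.*
2. *We have $\sum_{t\ge0}\mathbb P(\lambda_{t+1}\ne\lambda_t)<\infty$. Hence $\lambda_t$ is almost surely eventually equal to a label $\lambda_\infty$, and $c_\ell^t$ converges in $\ell^2$ whenever $\mathbb P(\lambda_\infty=\ell)>0$.*

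The first part is a state evolution, obtained by the conditioning method of [5, 4]. We prove it directly because the assignment step is discontinuous. The main content of the paper is the long-time behavior described next.

### 3.2 Two templates

**Theorem 3.2 (False features are permanent).** *Let $L=2$, let $\gamma$ and $\nu$ be arbitrary, and assume $P_\perp x_0\ne P_\perp x_1$. There are constants $\rho_*>0$ and $C_*<\infty$, depending only on $\gamma$, $\nu$ and the templates, and deterministic numbers $\rho_{\ell,t}\ge\rho_*$, such that for every $t\ge1$ and $\ell\in\{0,1\}$,*
$$\operatorname{plim}P_\perp\hat x_\ell^{(t)}=\rho_{\ell,t}\,P_\perp(x_\ell-x_{1-\ell}),\qquad \operatorname{plim}\|\hat x_\ell^{(t)}\|\le C_* .$$
*The numbers $\rho_{\ell,t}$ converge as $t\to\infty$. In particular, for pure noise and templates of equal norm,*
$$\lim_{t\to\infty}\operatorname{plim}\,\langle\hat x_\ell^{(t)},x_\ell\rangle\ \ge\ \tfrac12\rho_*\|x_0-x_1\|^2>0 .$$

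For example, suppose the true means are $\pm\theta$ and the templates are $\pm(\theta+e)$, where $e\perp\theta$ is a spurious detail. A fixed positive multiple of $e$ remains in the estimate of $\theta$ at every iteration. This is so however large $\|\theta\|$ and $1/\gamma$ are, although the multiple depends on them.

The proof shows that an observation's past labels only ever reinforce its present label. The most recent label does so by a fixed margin. This monotonicity prevents cancellations, and the margin lets a positive fraction of observations keep a label that the false feature gave them.

### 3.3 Growing number of templates

With many templates the natural parameter is the number of observations per estimated coordinate,
$$\kappa=\frac1{L\gamma}=\lim\frac M{Ld}.$$
The experiment in [1, Figure 5] has $M/(Ld)\approx0.58$.

**Theorem 3.3 (The templates are preserved at every iteration).** *There is an absolute constant $C$ with the following property. Let the data be pure noise and let the templates be orthonormal. For every $L\ge2$, $\kappa>0$, $t\ge1$ and $\ell$,*
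$$\operatorname{plim}\big\|\hat x_\ell^{(t)}-\sqrt{2\log L}\;x_\ell\big\|^2\le C\Big(\frac1\kappa+\kappa\log^2(2+\kappa)\Big), \tag{3.1}$$
*and*
$$\operatorname{plim}\big(\|\hat x_\ell^{(t)}\|^2-\langle\hat x_\ell^{(t)},x_\ell\rangle^2\big)\ge\frac1\kappa . \tag{3.2}$$
*The left-hand sides converge as $t\to\infty$.*

The right-hand side of (3.1) depends on neither $t$ nor $L$. For $\kappa\le1$ it is sharp up to the constant, by (3.2). For fixed $\kappa$ and large $L$, uniformly in $t\ge1$,
$$\operatorname{plim}\langle\hat x_\ell^{(t)},x_\ell\rangle=\sqrt{2\log L}+O(1),\qquad \operatorname{plim}\frac{\langle\hat x_\ell^{(t)},x_\ell\rangle}{\|\hat x_\ell^{(t)}\|}=1-\Theta\Big(\frac1{\log L}\Big).$$
Thus the one-step, infinite-sample bias of [1, Theorem 3.11] is also the long-run, finite-sample bias, to leading order. The increase with $L$ at fixed $M/L$ agrees with the trend observed in [1, Figure 6(b)].

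The theorem also applies to independent uniformly random unit templates. They are asymptotically orthonormal, and the proof of Theorem 3.1 tolerates a vanishing error in the initialization.

The proof compares the cost of moving a centroid with the available improvement in the $K$-means objective. Moving far forces a cluster to recruit many observations that it never held before, and each recruit improves the objective by a definite amount. The required improvement therefore grows linearly with the distance. The available improvement grows only polylogarithmically, because the algorithm cannot use the noise in a cluster before that cluster has been selected.

### 3.4 Stopping rules

**Corollary 3.4 (Any fixed tolerance).** *Fix $\delta>0$. Stop at the first $t\ge1$ with $\sum_\ell\|\hat x_\ell^{(t)}-\hat x_\ell^{(t-1)}\|^2\le\delta$, and output $\hat x_\ell^{(t)}$. In the setting of Theorem 3.2 or Theorem 3.3, the bounds of that theorem hold for the output up to an error that vanishes in probability. The constants do not depend on $\delta$.*

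When $d/M$ is a large constant, a simpler argument controls the entire finite run, for arbitrary templates.

**Proposition 3.5 (Exact termination).** *Fix $L$, $\nu$ and the templates. There are $\gamma_0$ and $C_0$ such that, for $\gamma\ge\gamma_0$, with probability tending to one, the algorithm terminates after at most $C_0\gamma^{-1/2}M$ reassignments in total, and*
$$\sup_{t\ge1}\max_\ell\|P(\hat x_\ell^{(t)}-\hat x_\ell^{(1)})\|\le C_0\gamma^{-1/4}.$$

The limit of $P\hat x_\ell^{(1)}$ is the population one-step estimator, which does not depend on $\gamma$. So for large $\gamma$, the positive bias of [1, Theorem 3.1] is still present at the exact fixed point.

## 4 Perspective and future work

In the proportional regime, the survival of a feature under $K$-means refinement does not show that the feature is in the data. Several questions remain open.

**Intermediate numbers of templates.** The monotonicity behind Theorem 3.2 does not extend pathwise to three labels, and Theorem 3.3 uses symmetry among the templates. We have not proved permanence for every $L\ge3$, every template configuration and every $\gamma$.

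**Very large samples.** The constant $\rho_*$ is not explicit, and (3.1) deteriorates as $\kappa\to\infty$. We do not know whether the long-run correlation on pure noise stays bounded below as $\gamma\to0$.

**Zero tolerance.** Outside Proposition 3.5, we do not exclude large changes after a number of iterations that grows with $d$. Any such change would come after the algorithm has met every fixed stopping tolerance.

**Soft assignment.** Our arguments use the fact that a label changes by a jump. They do not apply to EM, whose long-run memory in this regime may be different.

# Appendix

## A Preliminaries

We use two standard Gaussian facts [21, Chapter 7].

- *Singular values.* If $m\le n$, the $m$ singular values of a standard Gaussian $m\times n$ matrix lie within $\sqrt m+r$ of $\sqrt n$, with probability at least $1-2e^{-cr^2}$.
- *Sudakov–Fernique.* If two centered Gaussian processes satisfy $\mathbb E(X_t-X_r)^2\le\mathbb E(X'_t-X'_r)^2$ for all $t,r$, then $\mathbb E\sup X\le\mathbb E\sup X'$.

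Let $Y$ be the $M\times d$ matrix with rows $y_i$. By the first fact, $\|Y\|\le C\sqrt M$ with probability tending to one, where $C$ depends on $\gamma$ and $\nu$.

### A.1 The limiting recursion

**Lemma A.1.** *For every $J$, the vector $(\mathsf y_1,\dots,\mathsf y_J)$ has a positive Lebesgue density. For every $t$, the centroids $c_\ell^t$ are distinct, and $\lambda_t$ is almost surely unique and takes each value with positive probability.*

*Proof.* The first $k$ coordinates have a positive density. Each later $\psi_j$ is a function of $\mathsf y_1,\dots,\mathsf y_{j-1}$, so given those coordinates $\mathsf y_j$ is normal with variance one.

Suppose the $c_\ell^t$ are distinct. Their open Voronoi cells in $\mathbb R^{J_t}$ are nonempty, disjoint and convex, and they cover the space up to finitely many hyperplanes. This gives the claims about $\lambda_t$. The first $J_t$ coordinates of $c_\ell^{t+1}$ form the barycenter of cell $\ell$, which lies in that cell. So the $c_\ell^{t+1}$ are distinct. ∎

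By Bessel's inequality, every $h\in L^2$ satisfies
$$\|\mathbb E[h\mathsf y]\|\le C\|h\|_{L^2}. \tag{A.1}$$
For $h\in W_t$, the construction gives
$$\|\mathbb E[h\psi]\|=\|h\|_{L^2},\quad \langle\psi,\mathbb E[h\psi]\rangle=h,\quad \mathbb E[hZ]\in\mathbb R^{J_t},\quad \mathbb E[h\psi]\in\mathbb R^{J_{t+1}}\ominus\mathbb R^k. \tag{A.2}$$
In particular, $c_\ell^{t+1}=\mathbb E[\mathsf y\mid\lambda_t=\ell]$ for the full sequence $\mathsf y$.

The next lemma is the usual monotonicity of the $K$-means objective.

**Lemma A.2.** *Let $\mathcal E_t=\sum_\ell\mathbb P(\lambda_t=\ell)\|c_\ell^{t+1}\|^2$. For $t\ge1$,*
$$\mathcal E_t-\mathcal E_{t-1}\ge\sum_\ell\mathbb P(\lambda_t=\ell)\,\|c_\ell^{t+1}-c_\ell^t\|^2 .$$
*The corresponding empirical inequality holds for $\hat{\mathcal E}_t=M^{-1}\sum_\ell|\mathcal A_\ell^{(t)}|\,\|\hat x_\ell^{(t+1)}\|^2$.*

*Proof.* Consider the mean of $2\langle\mathsf y,c^t_\lambda\rangle-\|c^t_\lambda\|^2$. For $\lambda=\lambda_{t-1}$ it equals $\mathcal E_{t-1}$. For the pointwise maximizer $\lambda=\lambda_t$ it equals $\mathcal E_t$ minus the stated sum. The empirical case is identical. ∎

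### A.2 Gaussian barycenters

Let $\zeta$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Define $z_p$ by $\mathbb P(\zeta>z_p)=p$, and set $\beta(p)=\mathbb E[\zeta\mid\zeta>z_p]$, with $\beta(1)=0$. Let $\mu_L$ be the expected maximum of $L$ independent standard normal variables.

**Lemma A.3.**

1. *Every event $E$ of positive probability satisfies $\|\mathbb E[Z\mid E]\|\le\beta(\mathbb P(E))$.*
2. *For $\varepsilon,p\in(0,1]$, $\beta(\varepsilon p)^2\le\beta(p)^2+2\log(1/\varepsilon)$. In particular, $\beta(p)^2\le2\log(1/p)$.*
3. *For $L\ge2$, $\beta(1/L)^2\le\mu_L^2+2$. Moreover, $|\mu_L-\sqrt{2\log L}|$ is bounded uniformly in $L$.*

*Proof.* (1) For a unit vector $v$, among events of a given probability, an upper tail of $\langle Z,v\rangle$ maximizes its conditional mean.

(2) As functions of $z=z_p$, we have $\frac{d}{dz}\log(1/p)=\beta$ and
$$\frac{d\beta}{dz}=\beta(\beta-z)=1-\operatorname{Var}(\zeta\mid\zeta>z)\le1 .$$
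So the derivative of $\beta^2$ with respect to $\log(1/p)$ is at most $2$.

(3) The last display gives $\beta^2-z^2\le2\beta(\beta-z)\le2$. Since $\log\Phi$ is concave,
$$\log\Phi(\mu_L)\ge\mathbb E\log\Phi\big(\max_{j\le L}Z_j\big)=-1/L\ge\log(1-1/L).$$
Hence $\mu_L\ge z_{1/L}\ge0$, which proves the first claim. The second follows from $z_{1/L}\le\mu_L\le\sqrt{2\log L}$ and $z_{1/L}=\sqrt{2\log L}-o(1)$. ∎

## B Proof of Theorem 3.1

### B.1 Construction of the isometry

We construct orthonormal vectors $e_1,e_2,\dots\in\mathbb R^d$ and $f_{k+1},f_{k+2},\dots\in\mathbb R^M$, where $e_1,\dots,e_k$ are the coordinate vectors. Let $P_J$ and $Q_J$ project onto the spans of the $e_j$ and of the $f_j$ with $j\le J$. Write $P_J^\perp=I-P_J$, $Q_J^\perp=I-Q_J$ and $w_i=(\langle y_i,e_j\rangle)_{j\le J}$.

We maintain two properties.

- **(a)** The empirical law of the $w_i$ converges in probability to the law of $(\mathsf y_1,\dots,\mathsf y_J)$, in the quadratic Wasserstein distance.
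- **(b)** There is a $\sigma$-field $\mathcal G_J$ that determines $YP_J$ and the vectors constructed so far. Given $\mathcal G_J$, the matrix $YP_J^\perp$ has the law of $Q_J^\perp NP_J^\perp$, with $N$ standard Gaussian.

Both hold for $J=k$. Suppose they hold for some $J<J_{T+1}$.

Regard $\psi_{J+1}$ as a function on $\mathbb R^J$. It is bounded, and continuous off finitely many hyperplanes. Set $v_{J+1}=M^{-1/2}(\psi_{J+1}(w_i))_{i\le M}$. By (a) and Lemma A.1, the Gram matrix of $v_{k+1},\dots,v_{J+1}$ tends to the identity. Let $f_{J+1}$ be the unit vector along $Q_J^\perp v_{J+1}$, or any unit vector in the range of $Q_J^\perp$ if this vector vanishes. Then $\|f_{J+1}-v_{J+1}\|\to0$ in probability.

By (b), given $\mathcal G_J$, the vector $P_J^\perp Y^{\top}f_{J+1}$ is standard Gaussian in the range of $P_J^\perp$ and independent of $Q_{J+1}^\perp YP_J^\perp$. Write it as $\chi e_{J+1}$, with $\chi>0$ and $\|e_{J+1}\|=1$. Then
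$$YP_J^\perp=\chi f_{J+1}e_{J+1}^{\top}+Q_{J+1}^\perp NP_J^\perp ,$$
where, on an enlarged probability space, $N$ is standard Gaussian and independent of $(\mathcal G_J,\chi,e_{J+1})$.

Put $g=Ne_{J+1}$, and add $\chi$, $e_{J+1}$ and $g$ to the $\sigma$-field. Property (b) persists, because $NP_{J+1}^\perp$ is conditionally independent of $g$. Since $\chi^2/M\to\gamma$ and $\|Q_{J+1}g\|=O_{\mathbb P}(1)$,
$$Ye_{J+1}=\chi f_{J+1}+Q_{J+1}^\perp g=\sqrt\gamma\,(\psi_{J+1}(w_i))_i+g+o_{\mathbb P}(\sqrt M).$$
The vector $g$ is standard Gaussian and independent of $\mathcal G_J$. The law of large numbers and (2.1) now give (a) for $J+1$.

Continue up to $J=J_{T+1}$, and let $O$ map the $j$th coordinate vector to $e_j$. By construction, each $Y^{\top}f_j$ lies in the range of $O$. Every $h\in W_T$ is a linear combination of the $\psi_j$, and $\|Y\|=O_{\mathbb P}(\sqrt M)$. So $M^{-1}\sum_ih(w_i)y_i$ is within $o_{\mathbb P}(1)$ of the range of $O$. Its coordinates in that range converge by (a). Therefore
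$$\frac1M\sum_ih(w_i)\,y_i=O\,\mathbb E[h\mathsf y]+o_{\mathbb P}(1)\qquad(h\in W_T). \tag{B.1}$$

### B.2 Convergence of the iterates

Suppose $\|\hat x_\ell^{(t)}-Oc_\ell^t\|\to0$ for all $\ell$, for some $t\le T$. The bound on $\|Y\|$ shows that the scores $2\langle y_i,\hat x_\ell^{(t)}\rangle-\|\hat x_\ell^{(t)}\|^2$ and $2\langle w_i,c_\ell^t\rangle-\|c_\ell^t\|^2$ differ by $o_{\mathbb P}(1)$ in empirical mean square. Ties have probability zero in the limit, so $\hat{\mathsf R}_i^{(t)}=\lambda_t(w_i)$ for all but $o_{\mathbb P}(M)$ indices.

Changing $m$ labels changes a cluster sum by at most $\|Y\|\sqrt m$. Apply (B.1) with $h=\mathbf 1\{\lambda_t=\ell\}$ and use $\mathbb P(\lambda_t=\ell)>0$. This gives $\|\hat x_\ell^{(t+1)}-Oc_\ell^{t+1}\|\to0$, and part 1 follows by induction.

### B.3 Freezing

We charge each reassignment to the objective, as is done for threshold networks [14]. Let $\bar y_S$ be the mean of the observations indexed by $S$. For nonempty $S,S'$,
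$$\bar y_S-\bar y_{S'}=Y^{\top}v,\qquad v=\frac{\mathbf 1_S}{|S|}-\frac{\mathbf 1_{S'}}{|S'|},\qquad \|v\|^2=\frac{|S\triangle S'|}{|S||S'|}. \tag{B.2}$$
Given the signals, this difference is Gaussian with covariance $\|v\|^2I_d$.

A Gaussian vector with covariance $I_d$ has density at most $(2\pi)^{-d/2}$, and a ball of radius $\sqrt{\varepsilon d}$ has volume at most $(2\pi e\varepsilon)^{d/2}$. Take $\varepsilon=e^{-3}16^{-M/d}$ and use a union bound over at most $4^M$ pairs. With probability at least $1-e^{-d}$,
$$\|\bar y_S-\bar y_{S'}\|^2\ge\varepsilon d\,\frac{|S\triangle S'|}{|S||S'|}\quad\text{for all nonempty }S,S'. \tag{B.3}$$

Let $\hat f_t$ be the fraction of indices with $\hat{\mathsf R}_i^{(t)}\ne\hat{\mathsf R}_i^{(t-1)}$. Suppose no cluster is empty at time $t-1$. Each reassigned observation enters a cluster that is nonempty at time $t$. So Lemma A.2 and (B.3) give
$$\hat{\mathcal E}_t-\hat{\mathcal E}_{t-1}\ge\varepsilon\frac dM\,\hat f_t. \tag{B.4}$$
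Also $0\le\hat{\mathcal E}_t\le L\|Y\|^2/M$.

Sum (B.4) over $1\le t\le T$ and pass to the limit using part 1. This bounds $\sum_{t=1}^T\mathbb P(\lambda_t\ne\lambda_{t-1})$ by a constant independent of $T$. The labels stabilize by the Borel–Cantelli lemma, and the centroids converge by (A.1). ∎

## C Proof of Theorem 3.2

Constants in this appendix may depend on $\gamma$, $\nu$ and the templates, but not on $t$. Put
$$u_t=c_1^t-c_0^t,\quad \theta_t=\tfrac12(\|c_1^t\|^2-\|c_0^t\|^2),\quad p_t=\mathbb P(\lambda_t=1),\quad \tau_t=\frac{\lambda_t-p_t}{p_t(1-p_t)} .$$
Then $\lambda_t=\mathbf 1\{\langle\mathsf y,u_t\rangle>\theta_t\}$ and $u_{t+1}=\mathbb E[\tau_t\mathsf y]$. Note that $\tau_t\ge1$ when $\lambda_t=1$, and $\tau_t\le-1$ when $\lambda_t=0$.

### C.1 Neither cluster vanishes

Let $h_t=\tau_t/\|\tau_t\|_{L^2}$ and
$$V_t=\|\mathbb E[h_t\mathsf y]\|^2=p_t(1-p_t)\|u_{t+1}\|^2=\mathcal E_t-\|\mathbb E\mathsf y\|^2 .$$
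This is nondecreasing by Lemma A.2.

The vector $\mathbb E[h_0(s+Z)]$ lies in $\mathbb R^k$. It is nonzero, being a positive multiple of the difference between the barycenters of two disjoint open half-spaces. By (A.2) it is orthogonal to the unit vector $\mathbb E[h_0\psi]$. Hence $V_0>\gamma$, and for all $t$,
$$\|\mathbb E[h_t(s+Z)]\|\ge\sqrt{V_t}-\sqrt\gamma\ge\sqrt{V_0}-\sqrt\gamma>0 .$$

Let $q_t=\min(p_t,1-p_t)$. The variables $\langle s+Z,v\rangle$ have uniformly bounded fourth moments over unit vectors $v$. Hölder's inequality therefore gives $\|\mathbb E[h_t(s+Z)]\|\le Cq_t^{3/4}/q_t^{1/2}$. It follows that $\inf_tq_t>0$.

By Theorem 3.1, both centroids converge. In particular $\theta_t\to\theta_\infty$ and $u_t\to u_\infty$. Since $V_t\ge V_0$, we have $u_\infty\ne0$.

### C.2 The feedback is nonnegative

Let $\mathcal S$ be the span of the true means, and let $g_t=\langle Z,u_t\rangle$.

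**Lemma C.1.** *For every $t$ there are $\rho_t\ge0$, $v_t\in\mathcal S$ and $R_{t,r}\ge0$, with $R_{t,t-1}=1$ for $t\ge1$, such that*
$$u_t=\rho_tu_0+v_t+\sqrt\gamma\sum_{r<t}R_{t,r}\,\mathbb E[\tau_r\psi]. \tag{C.1}$$
*Consequently,*
$$\lambda_t=\mathbf 1\Big\{g_t+\langle s,u_t\rangle-\theta_t+\gamma\sum_{r<t}R_{t,r}\tau_r>0\Big\}. \tag{C.2}$$

*Proof.* Equation (C.2) follows from (C.1) by (A.2), since $\psi$ vanishes on the first $k$ coordinates. Equation (C.1) holds at $t=0$ with $\rho_0=1$.

Assume it holds up to time $t$. Each $\tau_r$ is an increasing function of $\lambda_r$, and the coefficients $R$ are nonnegative. So the equations (C.2), applied successively, express $\lambda_t$ as a function of $(s,g_0,\dots,g_t)$ that is nondecreasing in each $g_r$.

Let $v\in\mathbb R^{J_t}$ satisfy $\langle v,u_r\rangle\ge0$ for all $r\le t$. Replace $Z$ by $Z+av$ in this function, keeping all deterministic coefficients fixed. The resulting expectation is nondecreasing in $a$. By a Gaussian change of measure it equals
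$$\mathbb E\big[\lambda_t\exp(a\langle Z,v\rangle-a^2\|v\|^2/2)\big].$$
Differentiating at $a=0$ gives $\langle\mathbb E[\lambda_tZ],v\rangle\ge0$.

By Farkas' lemma, $\mathbb E[\lambda_tZ]$ lies in the cone generated by $u_0,\dots,u_t$. Thus $\mathbb E[\tau_tZ]=\sum_{r\le t}\Gamma_{t,r}u_r$ with $\Gamma_{t,r}\ge0$, and
$$u_{t+1}=\mathbb E[\tau_ts]+\sum_{r\le t}\Gamma_{t,r}u_r+\sqrt\gamma\,\mathbb E[\tau_t\psi].$$
Substituting (C.1) for each $u_r$ proves the claim at time $t+1$. ∎

### C.3 The false feature at finite times

Let $e=P_\perp u_0/\|P_\perp u_0\|$, $z=\langle Z,e\rangle$ and $m_t=\langle u_t,e\rangle$. By (C.1),
$$P_\perp u_t=\rho_tP_\perp u_0,\qquad m_t=\rho_t\|P_\perp u_0\|\ge0 .$$
Let $\omega=(s,Z-ze)$, which is independent of $z$. Put $G_t=\langle s+Z-ze,u_t\rangle-\theta_t$, a function of $\omega$. Then (C.2) reads
$$\lambda_t=\mathbf 1\Big\{m_tz+G_t+\gamma\sum_{r<t}R_{t,r}\tau_r>0\Big\}. \tag{C.3}$$

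For fixed $\omega$, this recursion makes $\lambda_t$ a nondecreasing function of $z$. Let $\vartheta_t(\omega)\in[-\infty,\infty]$ be the point where it jumps from $0$ to $1$. Since $\langle\mathsf y,e\rangle=z$,
$$m_{t+1}=\frac{\mathbb E[z\lambda_t]}{p_t(1-p_t)}\ge4\,\mathbb E\,\varphi(\vartheta_t), \tag{C.4}$$
where $\varphi(\pm\infty)=0$.

Suppose $m_0,\dots,m_t>0$. By (C.3), the labels $\lambda_0,\dots,\lambda_t$ all equal $1$ for large $z$, and all equal $0$ for very negative $z$. So $\vartheta_t$ is finite and $m_{t+1}>0$. By induction, $m_t>0$ for every finite $t$.

### C.4 The false feature in the limit

We first show that $G_t$ converges uniformly over late times. Let $b_t=\sum_{r<t}\mathbb P(\lambda_{r+1}\ne\lambda_r)$, which increases to a finite limit $b_\infty$. By (A.1) and $\inf q_t>0$,
$$\|u_{t+1}-u_{r+1}\|^2\le C\|\tau_t-\tau_r\|_{L^2}^2\le C'\,\mathbb P(\lambda_t\ne\lambda_r)\le C'|b_t-b_r| .$$
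Compare with a Brownian motion observed at the times $C'b_t$. The Sudakov–Fernique inequality, applied to both signs, gives
$$\mathbb E\sup_{t>T}|\langle Z-ze,\,u_t-u_{T+1}\rangle|\le C''\sqrt{b_\infty-b_T}.$$
The right side tends to zero as $T\to\infty$. Hence, with $G_\infty=\langle s+Z-ze,u_\infty\rangle-\theta_\infty$,
$$\sup_{t>T}|G_t-G_\infty|\to0\quad\text{in probability as }T\to\infty. \tag{C.5}$$

Now suppose, for a contradiction, that $m_t\to0$. Then $u_\infty$ is nonzero and orthogonal to $e$. So, given $s$, the variable $G_\infty$ is a nondegenerate Gaussian, and $\mathbb P(|G_\infty|<\gamma/2)>0$. By (C.5), there is a $T$ with $\mathbb P(\sup_{t>T}|G_t|<\gamma)>0$. Since $m_0,\dots,m_T>0$, there is then a finite $K$ for which the event
$$\Omega=\{|G_t|<Km_t\text{ for }t\le T\}\cap\{|G_t|<\gamma\text{ for }t>T\}$$
has positive probability. This event depends only on $\omega$.

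Fix $\omega\in\Omega$ and $z\ge K$. We show by induction that $\lambda_t=1$ for every $t$.

- For $t\le T$, we have $m_tz+G_t>0$, and the feedback term in (C.3) is nonnegative.
- For $t>T$, the feedback term is at least $\gamma\tau_{t-1}\ge\gamma$, while $m_tz\ge0$ and $G_t>-\gamma$.

In the same way, $z\le-K$ gives $\lambda_t=0$ for every $t$. Thus $|\vartheta_t|\le K$ on $\Omega$ for all $t$. By (C.4), $m_{t+1}\ge4\,\mathbb P(\Omega)\varphi(K)$ for all $t$, a contradiction.

The sequence $m_t$ converges, so $\rho_t$ has a positive limit and $\inf_t\rho_t>0$. Finally,
$$c_1^{t}=\mathbb E\mathsf y+(1-p_{t-1})u_t,\qquad c_0^{t}=\mathbb E\mathsf y-p_{t-1}u_t,\qquad P_\perp\mathbb E\mathsf y=0 .$$
Theorem 3.1 now gives the result, with $\rho_{1,t}=(1-p_{t-1})\rho_t$ and $\rho_{0,t}=p_{t-1}\rho_t$. ∎

## D Proof of Theorem 3.3

Take $k=L$, and let the templates be the coordinate vectors. All constants in this appendix are absolute.

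### D.1 Symmetry and the energy inequality

**Lemma D.1.** *For every permutation $\sigma$ of the labels there is an orthogonal map $U$, block diagonal with respect to the blocks of Section 2.3, with the following properties. We have $Uc_\ell^t=c_{\sigma(\ell)}^t$. Replacing $Z$ by $UZ$ replaces $\mathsf y$ by $U\mathsf y$ and each $\lambda_t$ by $\sigma(\lambda_t)$.*

*Proof.* On $\mathbb R^k$, let $U$ permute the templates. Suppose $U$ has been defined on $\mathbb R^{J_t}$, with the stated properties for these coordinates of $\mathsf y$ and for the centroids up to time $t$. Then $\lambda_r(UZ)=\sigma(\lambda_r(Z))$ almost surely for $r\le t$.

So composition with $U$ is an $L^2$ isometry that preserves $W_t$ and $W_{t-1}$. It therefore acts on $(\psi_{J_t+1},\dots,\psi_{J_{t+1}})$ by an orthogonal matrix. Take this matrix as the next block of $U$. Then $\mathsf y(UZ)=U\mathsf y(Z)$ on the first $J_{t+1}$ coordinates, and taking conditional means gives $Uc_\ell^{t+1}=c_{\sigma(\ell)}^{t+1}$. ∎

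Each label thus has probability $1/L$, and it suffices to follow label $0$. Write
$$A_t=\{\lambda_t=0\},\qquad a_t=\mathbb E[Z\mid A_t],\qquad \xi_t=\sqrt\gamma\,\mathbb E[\psi\mid A_t],\qquad \eta_t=\langle a_t,\xi_t\rangle,$$
and $c^t=c_0^t$. Then $c^{t+1}=a_t+\xi_t$, and (A.2) gives $\|\xi_t\|^2=\gamma L=1/\kappa$.

Set $B=\mu_L\sqrt{L/(L-1)}$. By Lemma D.1, the vectors $a_{t,\ell}=\mathbb E[Z\mid\lambda_t=\ell]$ have equal norms and equal pairwise inner products, and they sum to zero. So $(\langle Z,a_{t,\ell}\rangle)_\ell$ is distributed as $\|a_t\|\sqrt{L/(L-1)}$ times a vector of independent standard normals with their average subtracted. Hence
$$\|a_t\|^2=\mathbb E\langle Z,a_{t,\lambda_t}\rangle\le\mathbb E\max_\ell\langle Z,a_{t,\ell}\rangle=B\|a_t\| ,$$
and $\|a_t\|\le B$. At time zero,
$$a_0=\mu_Lx_0-\frac{\mu_L}{L-1}\sum_{\ell\ne0}x_\ell,\qquad \|a_0\|=B,\qquad \eta_0=0. \tag{D.1}$$

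By symmetry, $\mathcal E_t=\|c^{t+1}\|^2$. Let $D_t=\sum_{r=1}^t\|c^{r+1}-c^r\|^2$. Summing Lemma A.2 gives
$$D_t+(B^2-\|a_t\|^2)\le2\eta_t, \tag{D.2}$$
where both terms on the left are nonnegative.

We can already prove (3.2). Indeed, $\|c^{t+1}\|^2\ge\|c^1\|^2=B^2+1/\kappa$, while $|\langle c^{t+1},x_0\rangle|=|\langle a_t,x_0\rangle|\le B$.

To prove (3.1), fix a horizon $T$ and define the finite quantities
$$\Lambda=4+\frac1\kappa+2\max_{t\le T}\eta_t,\qquad N=\max_{t\le T}\frac{\|a_t-a_0\|}{\sqrt\Lambda},\qquad H=5+4\log_2\max(N,1).$$
We will bound $\Lambda$ and $N$ in terms of $\kappa$ alone.

### D.2 Subsets of a cluster have nearby barycenters

**Lemma D.2.** *Let $t\le T$, and let $E\subset A_t$ be an event, possibly involving independent extra randomness. If $\varepsilon=\mathbb P(E\mid A_t)>0$, then*
$$\varepsilon\,\|\mathbb E[Z\mid E]-a_t\|^2\le\Lambda .$$

*Proof.* The case $\varepsilon=1$ is trivial. Otherwise, let $E'=A_t\setminus E$. Decomposing the variance and applying Lemma A.3 gives
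$$\begin{aligned}\varepsilon\|\mathbb E[Z\mid E]-a_t\|^2&\le\varepsilon\|\mathbb E[Z\mid E]\|^2+(1-\varepsilon)\|\mathbb E[Z\mid E']\|^2-\|a_t\|^2\\&\le\beta(1/L)^2+2\log2-\|a_t\|^2\\&\le4+B^2-\|a_t\|^2 .\end{aligned}$$
By (D.2), this is at most $4+2\eta_t\le\Lambda$. ∎

### D.3 The available improvement is small

The next lemma uses the order in which coordinates are created: $\psi_j$ is determined by $Z_1,\dots,Z_{j-1}$. Following the conditional probability of a Gaussian set as information is revealed is in the spirit of [11].

**Lemma D.3.** *For $t\le T$, $\eta_t\le H\sqrt{\Lambda/\kappa}$. Consequently, $\sqrt\Lambda\le2+3H/\sqrt\kappa$.*

*Proof.* Write $A=A_t$. Let $a(i)$ and $\xi(i)$ be the coordinates of $a_t$ and $\xi_t$, and let $X_j=\sum_{i\ge j}a(i)^2$. We first claim that, for every $j>k$,
$$X_j\sum_{i\le j}\xi(i)^2\le\frac{4\Lambda}\kappa. \tag{D.3}$$

We may assume $X_j>0$. Let $\mathcal F=\sigma(Z_1,\dots,Z_{j-1})$, $\pi=\mathbb P(A\mid\mathcal F)$ and $\varepsilon=L\,\mathbb E\pi^2\in(0,1]$. The functions $\psi_i$ with $i\le j$ are $\mathcal F$-measurable. So Bessel's inequality gives
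$$\sum_{i\le j}\xi(i)^2=\gamma L^2\sum_{i\le j}\mathbb E[\psi_i\pi]^2\le\gamma L^2\,\mathbb E\pi^2=\frac\varepsilon\kappa. \tag{D.4}$$

Let $V$ be an independent uniform variable on $[0,1]$, and let $E=A\cap\{V\le\pi\}$. Then $\mathbb P(E\mid A)=\varepsilon$. Let $v$ be the unit vector obtained by setting the coordinates $i<j$ of $a_t$ to zero and normalizing.

Given $\mathcal F$, the variable $\langle Z,v\rangle$ is standard normal. Lemma A.3, applied conditionally, gives $\mathbb E[\langle Z,v\rangle\mathbf 1_A\mid\mathcal F]\le\pi\sqrt{2\log(1/\pi)}$. Jensen's inequality, under the measure weighted by $\pi^2$, then yields
$$\langle\mathbb E[Z\mid E],v\rangle\le\frac{\mathbb E\big[\pi^2\sqrt{2\log(1/\pi)}\big]}{\mathbb E\pi^2}\le\sqrt{2\log\frac{\mathbb E\pi}{\mathbb E\pi^2}}=\sqrt{2\log(1/\varepsilon)} .$$
Combining this with Lemma D.2,
$$\sqrt{X_j}=\langle a_t,v\rangle\le\sqrt{2\log(1/\varepsilon)}+\sqrt{\Lambda/\varepsilon}.$$
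Since $2\varepsilon\log(1/\varepsilon)\le1\le\Lambda$, we get $\varepsilon X_j\le4\Lambda$. With (D.4), this proves (D.3).

Now split $\eta_t=\sum_{j>k}a(j)\xi(j)$ according to the size of the nonincreasing sequence $X_j$, and apply the Cauchy–Schwarz inequality on each part.

- The indices with $X_j\le\Lambda$ contribute at most $\sqrt\Lambda\,\|\xi_t\|=\sqrt{\Lambda/\kappa}$.
- For $m\ge1$, consider the indices with $4^{m-1}\Lambda<X_j\le4^m\Lambda$. On them, $\sum a(j)^2\le4^m\Lambda$. Applying (D.3) at the last of them gives $\sum\xi(j)^2\le4^{2-m}/\kappa$. So they contribute at most $4\sqrt{\Lambda/\kappa}$.

Since $a_0\in\mathbb R^k$, we have $X_{k+1}\le\|a_t-a_0\|^2\le N^2\Lambda$. So at most $1+\log_2\max(N,1)$ values of $m$ occur. This proves the bound on $\eta_t$.

Finally, $\Lambda\le4+1/\kappa+2H\sqrt{\Lambda/\kappa}$. Divide by $\sqrt\Lambda\ge\max(2,\kappa^{-1/2})$ to obtain the bound on $\sqrt\Lambda$. ∎

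### D.4 Each new member improves the objective

Let $\mathcal U_t=A_0\cup\dots\cup A_t$ and $w_t=L\,\mathbb P(\mathcal U_t)$. This is the total membership that the cluster has had so far, in units of one cluster.

**Lemma D.4.** *We have $w_T\le3+2\kappa D_T$.*

*Proof.* Let $t\ge1$. Both $c^t$ and $a_t$ lie in $\mathbb R^{J_t}$. So the coordinates of $c^{t+1}-c^t$ beyond $J_t$ are those of $\xi_t$, and
$$\|c^{t+1}-c^t\|^2\ge\frac L\kappa\operatorname{dist}_{L^2}(\mathbf 1_{A_t},W_{t-1})^2 .$$

By Lemma D.1, the projection of $\mathbf 1_{A_t}$ onto $W_{t-1}$ is invariant under the permutations that fix label $0$. Averaging over them shows that it is a linear combination of $1$ and $\mathbf 1_{A_0},\dots,\mathbf 1_{A_{t-1}}$. It is therefore constant on $\mathcal U_{t-1}^c$.

Put $p=\mathbb P(A_t\setminus\mathcal U_{t-1})\le1/L$ and $q=\mathbb P(\mathcal U_t^c)$. If $w_t\le L-1$, then $q\ge1/L\ge p$, and the squared distance is at least
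$$\min_{b\in\mathbb R}\{p(1-b)^2+qb^2\}=\frac{pq}{p+q}\ge\frac p2 .$$
Hence $w_t-w_{t-1}\le2\kappa\|c^{t+1}-c^t\|^2$ whenever $w_t\le L-1$.

Let $t_*$ be the last time up to $T$ with $w_{t_*}\le L-1$. It exists because $w_0=1$. Summing gives $w_{t_*}\le1+2\kappa D_T$. If $t_*<T$, then $w_{t_*}>L-2$, because each increment is at most one. In that case $w_T\le L<w_{t_*}+2$. ∎

### D.5 Moving far requires many new members

**Lemma D.5.** *We have $N\le12\,w_T$.*

*Proof.* Let $r,t\le T$. Apply Lemma D.2 to $E=A_r\cap A_t$, once as a subset of $A_r$ and once as a subset of $A_t$. The triangle inequality gives
$$L\,\mathbb P(A_r\cap A_t)\,\|a_r-a_t\|^2\le4\Lambda. \tag{D.5}$$
By (D.2), $D_T\le\Lambda$. So for $1\le t\le T$,
$$\|a_t-a_{t-1}\|\le\|c^{t+1}-c^t\|+2/\sqrt\kappa\le3\sqrt\Lambda .$$

For $m=0,\dots,\lfloor N/9\rfloor$, let $t_m$ be the first time at which $\|a_t-a_0\|\ge9m\sqrt\Lambda$. Then $\|a_{t_m}-a_0\|\le(9m+3)\sqrt\Lambda$, and so $\|a_{t_m}-a_{t_{m'}}\|\ge6|m-m'|\sqrt\Lambda$. By (D.5), for $m\ne m'$,
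$$L\,\mathbb P(A_{t_m}\cap A_{t_{m'}})\le\frac1{9(m-m')^2}.$$
The Bonferroni inequality gives
$$w_T\ge(\lfloor N/9\rfloor+1)\Big(1-\sum_{j\ge1}\frac1{9j^2}\Big)\ge\frac N{12}.\qquad∎$$

### D.6 Conclusion

By (D.2) and Lemma D.3, $D_T\le2H\sqrt{\Lambda/\kappa}$. Lemmas D.3–D.5 therefore give
$$N\le12\big(3+4H\sqrt{\kappa\Lambda}\big)\le36+96H\sqrt\kappa+144H^2. \tag{D.6}$$
Since $H\le C(1+N^{1/4})$, this forces $N\le C(1+\kappa)$. Hence $H\le C\log(2+\kappa)$. Substituting into (D.6) and Lemma D.3,
$$N\le C\big(1+\sqrt\kappa\log(2+\kappa)\big),\qquad \sqrt\Lambda\le C(1+\kappa^{-1/2}).$$
For every $t\le T$ we thus have
$$\|c^{t+1}-a_0\|\le N\sqrt\Lambda+\kappa^{-1/2}\le C\big(\kappa^{-1/2}+\sqrt\kappa\log(2+\kappa)\big).$$

The bound does not depend on $T$ or $L$. By (D.1) and Lemma A.3, $\|a_0-\sqrt{2\log L}\,x_0\|$ is at most an absolute constant, which the right-hand side absorbs. Theorem 3.1 transfers the bound to $\hat x_\ell^{(t)}$ and proves (3.1). It also gives convergence as $t\to\infty$, because every label has limiting probability $1/L$. ∎

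## E Proofs of Corollary 3.4 and Proposition 3.5

*Proof of Corollary 3.4.* In both settings the centroids $c_\ell^t$ converge. So there is a deterministic $T\ge1$ with $\sum_\ell\|c_\ell^T-c_\ell^{T-1}\|^2<\delta$. By Theorem 3.1, with probability tending to one the output is one of the iterates $1,\dots,T$. The bounds hold simultaneously for these finitely many iterates, with constants independent of $T$. ∎

*Proof of Proposition 3.5.* Here the constants do not depend on $\gamma$. For large $\gamma$, the singular value bound shows that, with probability tending to one,
$$(1-\alpha)d\|v\|^2\le\|Y^{\top}v\|^2\le(1+\alpha)d\|v\|^2\quad\text{for all }v\in\mathbb R^M,$$
where $\alpha=C/\sqrt\gamma\le1/2$. Also, with probability tending to one, $\|YP\|\le C\sqrt M$ and every initial cluster has at least $cM$ members, for some $c>0$.

On these events, (B.3) holds with $\varepsilon=1/2$. Moreover,
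$$\hat{\mathcal E}_0\ge(1-\alpha)\frac{Ld}M,\qquad \hat{\mathcal E}_t\le(1+\alpha)\frac{Ld}M\quad\text{for all }t .$$
By (B.4), $\sum_t\hat f_t\le4L\alpha$, where the sum runs up to and including the first step, if any, that empties a cluster.

Choose $\gamma_0$ so large that $4L\alpha\le c/2$. Then every cluster keeps at least $cM/2$ members, and the bound covers the entire run. The number of reassignments is finite, so the run terminates. Finally, (B.2) gives
$$\|P(\hat x_\ell^{(t)}-\hat x_\ell^{(1)})\|\le\|YP\|\,\frac{\sqrt{4L\alpha M}}{cM/2}\le C_0\gamma^{-1/4}.\qquad∎$$
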